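# Learning Multiobjective Programs Online Without a Convex Loss: The Price of Hidden Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn the objectives of a multiobjective program from a stream of decisions whose preference weights are never observed. The existing dimension-free guarantee assumes a condition that makes the loss convex. We remove that condition and determine the optimal rates for strongly convex objectives that are affine in the unknown parameter.

With $p$ objectives and exact decisions, we obtain regret $\mathcal O(\sqrt{T\log p})$. With bounded zero-mean noise, we obtain regret $\mathcal O(T^{2/3}\log(pT))$ against a predictor that knows the parameter and all the weights. Neither bound depends on any dimension, and both exponents are optimal already for two quadratic objectives. The exponent $2/3$ also governs the forecasting of a population's mean decision. If the weights are observed, regret $\mathcal O(1)$ and $\mathcal O(\sqrt T)$, respectively, is attainable. Our algorithms take superpolynomial time, which we show to be necessary under Gap-ETH.

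## 1 Introduction

Our goal is to learn the parameter $\theta$ of the multiobjective problem

$$\min_{x\in X}\ \{f_1(x,\theta),\dots,f_p(x,\theta)\}$$

from observations $y_1,y_2,\dots$ of its efficient solutions. Each observation comes from a decision maker who combines the objectives with private weights, and it may be corrupted by noise. This is the online inverse multiobjective optimization problem (IMOP) of Dong, Wang and Zeng (2023). A hypothesis is charged the squared distance from the observation to its efficient set.

Dong et al. (2023) give an $\mathcal O(\sqrt T)$ regret bound with no dependence on dimension. It relies on their Assumption 3.3, whose role is to make the loss convex in $\theta$, and they ask how far their conditions can be relaxed. Convexity fails in the simplest examples. The objectives $\frac12x^2\mp\theta x$ have efficient set $[-|\theta|,|\theta|]$, so the loss is $(|y|-|\theta|)_+^2$. The cause is the feature that distinguishes IMOP from its single-objective version: the learner does not know which weights produced the decision.

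We determine what this missing information costs.

### 1.1 Related work

Online inverse optimization with one objective was developed by Bärmann et al. (2017) and Dong et al. (2018). For linear objectives and exact decisions in dimension $d$, Sakaue (2026) obtained the optimal regret $\Theta(\sqrt d)$, and Gupta et al. (2026) attained it in polynomial time. These last results use the fact that an optimal decision confines the parameter to a convex set. An efficient decision does not.

Batch IMOP is studied by Dong and Zeng (2018) and Gebken and Peitz (2021). Sheebaelhamd et al. (2026) imitate finitely many efficient policies in a Markov decision process. The closest work to ours is Dong et al. (2023). Their theorem concerns an idealized update, and their implementable version uses a grid of weights whose size is exponential in $p$. General methods for nonconvex losses (Krichene et al., 2015; Suggala and Netrapalli, 2020) have regret bounds that grow polynomially with the dimension.

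We use several established tools.

- Splitting a weighted hypothesis over the possible values of missing feedback appears in Auer and Long (1999). Experts that guess when to update appear in Ben-David et al. (2009).
- We sparsify weights by Maurey's sampling argument (Pisier, 1981).
- Our aggregation tree follows algorithmic chaining (Gaillard and Gerchinovitz, 2015; Cesa-Bianchi et al., 2017), with a second-order correction as in Steinhardt and Liang (2014).
- Our lower bounds use nearly orthogonal vectors as in Feldman (2016), and the half-cube randomization of Duchi et al. (2018).

### 1.2 Our contributions

The dimension-free rates are as follows. The first row comes from a standard gradient method (Remark 3.7). The second row is our main result.

| Weights | Exact decisions | Noisy decisions |
|---|---|---|
| Observed | $\mathcal O(1)$ | $\mathcal O(\sqrt T)$ |
| Hidden | $\mathcal O(\sqrt{T\log p})$ and $\Omega(\sqrt T)$ | $\mathcal O(T^{2/3}\log(pT))$ and $\Omega(T^{2/3})$ |

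The upper bounds allow the program and the weights to change adversarially. The lower bounds use i.i.d. data. They hold for two objectives with changing constraints, and also for one fixed program with more objectives.

For exact decisions, the $\sqrt T$ rate of Dong et al. (2023) therefore survives without a convex loss. For noisy decisions it does not. Regret against the best parameter in hindsight is then linear in the worst case (Proposition 4.3), and regret against the true model has exponent $2/3$.

We also learn a parameter together with a weight distribution that forecast the mean decision at the optimal rate, up to a logarithm (Theorems 3.6 and 4.2). Finally, for exact decisions and fixed $p$, the exponent in our computational cost has optimal order under Gap-ETH (Theorem 4.4).

## 2 Problem setting

### 2.1 Decision making problem with multiple objectives

A *program* consists of a feasible set $X\subset\mathbb R^n$ and $p\ge2$ objectives

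$$f_l(x,\theta)=g_l(x)+\langle\theta,\phi_l(x)\rangle,\qquad \theta\in\Theta\subset\mathbb R^d .$$

Here $g_l$ and $\phi_l$ are continuously differentiable, and $A_l(x)\in\mathbb R^{d\times n}$ denotes the Jacobian of $\phi_l$. This form includes quadratic objectives with unknown linear and quadratic coefficients. Norms are Euclidean or operator norms, and $\Pi$ is Euclidean projection.

**Assumption 2.1.**

(a) $X$ and $\Theta$ are nonempty compact convex subsets of the unit balls. Observations have norm at most $1$.

(b) For each $\theta\in\Theta$, each $f_l(\cdot,\theta)$ is $\lambda$-strongly convex on $X$, where $0<\lambda\le1$.

(c) For $x,x'\in X$ and $\theta\in\Theta$,
$$\|\nabla_xf_l(x,\theta)\|\le1,\qquad \|A_l(x)\|\le1,\qquad \|A_l(x)-A_l(x')\|\le\|x-x'\|.$$

Other finite bounds reduce to these by rescaling. The assumption is in force throughout.

Let $\mathscr W$ be the probability simplex in $\mathbb R^p$. For $w\in\mathscr W$, put

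$$S(w,\theta)=\arg\min_{x\in X}\sum_l w_lf_l(x,\theta).$$

The minimizer is unique, and hence efficient. Conversely, every efficient point of a convex program minimizes some weighted sum (Miettinen, 1999, Theorem 3.1.4). The efficient set is thus $X_E(\theta)=\{S(w,\theta):w\in\mathscr W\}$.

### 2.2 Inverse multiobjective optimization

A parameter $\theta^*\in\Theta$ is fixed and unknown. Round $t=1,\dots,T$ proceeds as follows.

1. The learner draws a hypothesis $\theta_t\in\Theta$.
2. The environment chooses a program $P_t$ and weights $w_t$. The true decision is $x_t=S_t(w_t,\theta^*)$.
3. The learner sees $P_t$ and an observation $y_t$, but not $w_t$. It pays $\mathcal L_t(\theta_t)$, where
$$\mathcal L_t(\theta)=\min_{w\in\mathscr W}\|y_t-S_t(w,\theta)\|^2 .$$

The environment may depend on all earlier rounds. Given those rounds, $(P_t,w_t,y_t)$ is independent of the learner's current draw. Dong et al. (2023) keep $P_t$ fixed. We omit their sign constraint $x\ge0$, which plays no part in their regret analysis.

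Let $\mathcal G_t$ be the $\sigma$-field generated by the earlier rounds, $P_t$ and $w_t$. Decisions are *exact* if $y_t=x_t$, and *noisy* if we require only $\mathbb E[y_t\mid\mathcal G_t]=x_t$. The noise distribution is unknown and may depend on $w_t$ and $\theta^*$. The regret is

$$R_T=\sum_{t=1}^T\mathcal L_t(\theta_t)-\sum_{t=1}^T\|y_t-x_t\|^2 .$$

The regret in hindsight is $R_T^{\rm hind}=\sum_t\mathcal L_t(\theta_t)-\min_\theta\sum_t\mathcal L_t(\theta)$. We always have $R_T\le R_T^{\rm hind}$, with equality for exact decisions.

## 3 Online learning for IMOP

Both algorithms start from an arbitrary point $\theta^0\in\Theta$.

### 3.1 Online updates

**Exact decisions.** If a hypothesis says that $y_t$ is dominated, it must be wrong about at least one objective. We try all $p$ possibilities.

> **Algorithm 1 (Branching).** Input: $\epsilon>0$. Put $M=16/(\lambda\epsilon)^2$. The pool initially contains $\theta^0$, with mass $1$ and depth $0$. In round $t$:
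>
> 1. Draw $\theta_t$ from the pool with probability proportional to mass. Receive $P_t$ and $y_t$.
> 2. For each $\vartheta$ in the pool, compute
> $$z=\arg\max_{x\in X_t}\min_l\,[f_{t,l}(y_t,\vartheta)-f_{t,l}(x,\vartheta)].$$
> 3. Remove each $\vartheta$ with $\|y_t-z\|>\epsilon$. If its depth is at most $M-1$, insert the $p$ children
> $$\Pi_\Theta\Big(\vartheta-\tfrac\lambda2\big(\phi_{t,l}(y_t)-\phi_{t,l}(z)\big)\Big),\qquad l\in[p].$$
> Each child has depth one greater and receives a fraction $1/(2p)$ of its parent's mass.

**Noisy decisions.** A noisy observation can be dominated under $\theta^*$, so this argument no longer works. We instead guess the weights at several precisions. A more precise guess is more expensive to describe, but it permits a proportionally larger gain.

Let $W_i\subset\mathscr W$ consist of the vectors whose entries are multiples of $4^{-i}$. Then $W_{i-1}\subset W_i$ and $|W_i|\le p^{4^i}$. For a hypothesis $\vartheta$ in round $t$, define

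$$v_l(w)=A_{t,l}\big(S_t(w,\vartheta)\big)\,\big(y_t-S_t(w,\vartheta)\big).$$

An *instruction of order $i\ge0$* is a triple $(l,w,w')\in[p]\times W_i\times W_i$. Its cost is $4^i$. Its direction is $u=v_l(w)$ if $i=0$, and $u=v_l(w)-v_l(w')$ otherwise.

A *script of level $j\ge1$* assigns at most one instruction to each round, with total cost at most $4^j$. It defines an expert whose state starts at $\theta^0$. After a round with an instruction of order $i$ and direction $u\ne0$, the expert updates

$$\vartheta\leftarrow\Pi_\Theta\big(\vartheta-2^{\,i+1-j}\,u/\|u\|\big).\tag{1}$$

In all other rounds it stays in place. Let $H_0$ contain only the expert that never moves. Let $H_j$ contain the experts of levels $1,\dots,j$. These families are nested.

> **Algorithm 2 (Chained aggregation).** Input: finite families $H_0\subset\dots\subset H_J$ with $|H_0|=1$. Put
> $$\alpha_j=\frac{2\cdot3^j}{3^{J+1}-1},\qquad \eta_j=\frac{\alpha_j}{128}.$$
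> A node of depth $j$ is a tuple $\nu=(h_0,\dots,h_j)\in H_0\times\dots\times H_j$. If $j<J$, it holds a distribution $\pi_\nu$ on $H_{j+1}$, initially uniform. In round $t$:
>
> 1. Walk from the root to a leaf, sampling each step from $\pi_\nu$. Output the state of the last expert $h_J$.
> 2. Compute the losses $\ell_t(h)\in[0,4]$ of all experts. Let $a_t(\nu)$ be the expected loss of a walk started at $\nu$.
> 3. At each node $\nu=(h_0,\dots,h_j)$ with $j<J$, multiply $\pi_\nu(h)$ by $\exp(-\eta_jz-2\eta_j^2z^2)$, where $z=a_t(\nu,h)-\ell_t(h_j)$. Then normalize.

We take $J=\lfloor\log_8T\rfloor$. For an expert $h$ in state $\vartheta$, we use the surrogate loss

$$\ell_t(h)=\min_{w\in W_J}\|y_t-S_t(w,\vartheta)\|^2\ \ge\ \mathcal L_t(\vartheta).$$

### 3.2 Analysis of convergence

All proofs are in the Appendix.

**Theorem 3.1.** *For exact decisions, Algorithm 1 with $\epsilon^2=\lambda^{-1}\sqrt{128\ln(2p)/T}$ satisfies*

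$$\mathbb E R_T\le\frac{23}{\lambda}\sqrt{T\ln(2p)} .$$

*Its pool never has more than $\exp\big(\lambda^{-1}\sqrt{2T\ln(2p)}\big)$ members.*

The noisy case starts from two consequences of strong convexity.

**Lemma 3.2.** *Fix a program, $w\in\mathscr W$ and $\vartheta\in\Theta$. Put $\hat x=S(w,\vartheta)$ and $x=S(w,\theta^*)$.*

*(a) $\sum_lw_l\langle A_l(\hat x)(x-\hat x),\vartheta-\theta^*\rangle\ge\lambda\|x-\hat x\|^2$.*

*(b) If $w'$ is the empirical distribution of $m$ independent draws from $w$, then $\mathbb E\|S(w',\vartheta)-\hat x\|^2\le1/(\lambda^2m)$. In particular, some $w'\in W_i$ has $\|S(w',\vartheta)-\hat x\|\le2^{-i}/\lambda$.*

The next lemma says that a short script suffices to follow the true decisions.

**Lemma 3.3.** *For $0\le j\le J$, we have $\ln|H_j|\le4^j\ln(4Tp^3)$. Moreover, there is a random expert $h_j\in H_j$ whose state $\vartheta_t$ in round $t$ is determined by $\theta^*$ and the earlier rounds, including their weights, such that*

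$$\mathbb E\sum_t\|S_t(w_t,\vartheta_t)-x_t\|^2\le40(j+1)2^{-j}T/\lambda^2 .$$

This controls the expert's loss only from above, because another point of its efficient set may happen to fit the noise better. Algorithm 2 needs only such one-sided control.

**Lemma 3.4.** *Let $h_j\in H_j$, and let real numbers $\beta_t$ and $U_{j,t}$ satisfy $\ell_t(h_j)\le\beta_t+U_{j,t}\le4$ for all $j,t$. Then*

$$\sum_t\big(a_t(\mathrm{root})-\beta_t\big)\le\sum_{j=0}^J\alpha_j\sum_t\Big(U_{j,t}+\tfrac14U_{j,t}^2\Big)+\sum_{j<J}\frac{\ln|H_{j+1}|}{\eta_j}.$$

**Theorem 3.5.** *For noisy decisions, Algorithm 2 satisfies*

$$\mathbb ER_T\le C\lambda^{-2}\,T^{2/3}\ln(pT),$$

*where $C$ is an absolute constant. It solves $\exp(\mathcal O(T^{2/3}\ln(pT)))$ weighted-sum problems.*

The loss $\mathcal L_t$ does not penalize an efficient set for being too large. We therefore also consider a two-sided criterion, which involves the distribution of preferences. For a distribution $\mu$ on $\mathscr W$, let

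$$m_t(\theta,\mu)=\int S_t(w,\theta)\,d\mu(w)$$

be the population's mean decision in program $P_t$.

**Theorem 3.6.** *Suppose that decisions are noisy, and that each $w_t$ has an unknown law $\mu$, independently of $P_t$ and the earlier rounds. There is a learner that outputs $(\theta_t,\mu_t)$ before round $t$ and satisfies*

$$\mathbb E\sum_t\|m_t(\theta_t,\mu_t)-m_t(\theta^*,\mu)\|^2\le C\lambda^{-2}\,T^{2/3}\ln(pT).$$

**Remark 3.7 (Observed weights).** If $w_t$ is revealed after the round, one can use the GLM-tron type update (Kakade et al., 2011)
$$\theta_{t+1}=\Pi_\Theta\Big(\theta_t-\eta\sum_lw_{t,l}v_l(w_t)\Big).$$
Put $\hat x_t=S_t(w_t,\theta_t)$. By Lemma 3.2(a), each step lowers $\mathbb E\|\theta_t-\theta^*\|^2$ by at least
$$2\eta\lambda\,\mathbb E\|\hat x_t-x_t\|^2-\eta^2\,\mathbb E\|y_t-\hat x_t\|^2.$$
Also $\mathbb ER_T\le\mathbb E\sum_t\|\hat x_t-x_t\|^2$. Thus $\eta=\lambda$ gives regret at most $4/\lambda^2$ for exact decisions, and $\eta=T^{-1/2}$ gives at most $4\sqrt T/\lambda$ for noisy ones.

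## 4 Lower bounds

All instances in this section have quadratic objectives and satisfy Assumption 2.1 with $\lambda=1/2$. The set $\Theta$ is the unit ball, and $c>0$ is an absolute constant.

### 4.1 Optimality of the rates

**Theorem 4.1.** *For every $T$ and every learner, there are instances with i.i.d. rounds such that:*

*(a) decisions are exact, $d=\mathcal O(\sqrt T)$, and $\mathbb ER_T\ge c\sqrt T$;*

*(b) decisions are noisy, $d=\mathcal O(T^{2/3})$, and $\mathbb ER_T\ge cT^{2/3}$.*

*In each case one can use either two fixed objectives and varying feasible sets, or one fixed program with $p=\mathcal O(d)$ objectives.*

The key point is that hidden weights allow rounds that penalize every short hypothesis while revealing nothing about $\theta^*$. The penalty has order $1/d$ for exact decisions and $1/\sqrt d$ for noisy ones. Long hypotheses are caught by occasional tests, each of which reveals one bit.

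The exponent $2/3$ persists for learners that need not output a parameter.

**Theorem 4.2.** *In the setting of Theorem 3.6, let $p=2$, and let $\mu$ be known and uniform on the two vertices of $\mathscr W$. Allow the learner to see $P_t$ and then output any vector $\hat m_t$. For every $T$ and every such learner, some instance has*

$$\mathbb E\sum_t\|\hat m_t-m_t(\theta^*,\mu)\|^2\ge cT^{2/3}.$$

The benchmark in Theorem 3.5 cannot be replaced by the best parameter in hindsight.

**Proposition 4.3.** *For every $T$ and every learner, there is one fixed program with $d,p=\mathcal O(T)$ and i.i.d. noisy decisions for which $\mathbb ER_T^{\rm hind}\ge cT$.*

### 4.2 Running time

We use the randomized, bounded-occurrence form of Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). This hypothesis concerns 3-CNF formulas with $d$ variables, each occurring in at most $D$ clauses. It asserts that, for some constants $D$ and $\gamma>0$, no randomized $2^{o(d)}$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma d$ clauses.

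**Theorem 4.4.** *Assume Gap-ETH, and fix $0<\kappa\le1/2$. No learner with running time $2^{o(T^\kappa)}\,\mathrm{poly}(\text{input size})$ has $\mathbb ER_T=\mathcal O(T^{1-\kappa})$ uniformly over instances with two quadratic objectives and exact decisions.*

For $\kappa=1/2$, this matches the $2^{\mathcal O(\sqrt T)}$ convex subproblems solved by Algorithm 1.

## 5 Conclusion and future work

Objectives can be learned online at dimension-free rates without a convex loss, and the number of objectives enters the regret only logarithmically. The optimal exponent is $1/2$ for exact decisions and $2/3$ for noisy ones. These guarantees concern decisions, since $\theta^*$ itself need not be identifiable. They do not cover unknown constraints, for which Appendix A.3 rules out a general dimension-free bound.

Two gaps remain. We do not know whether the logarithm in Theorem 3.5 is needed. Also, at regret close to $T^{2/3}$, Theorem 4.4 requires time exponential in about $T^{1/3}$, whereas Algorithm 2 is exponential in about $T^{2/3}$.

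## A Appendix

### A.1 Omitted constructions

**Conic programs.** The lower bounds use two objectives

$$f_\pm(z,\theta)=\tfrac12\|z\|^2-\langle c_\pm(\theta),z\rangle\qquad\text{on}\qquad K\cap\{\|z\|\le2\}.$$

Here $K$ is a polyhedral cone. The maps $c_\pm$ are affine and $1$-Lipschitz, with $\|c_\pm(\theta)\|\le2$ on $\Theta$. We index weights by $s\in[-1,1]$ and put $c_s=\frac{1+s}2c_++\frac{1-s}2c_-$. The decision is $\Pi_K(c_s)$, since this point has norm at most $2$.

All observations will have norm at most $2$. Dividing decisions and observations by $2$, and objectives by $8$, gives Assumption 2.1 with $\lambda=1/2$. This divides losses by $4$, so we work in the unscaled coordinates.

**Merging into one program.** Given $m$ conic programs, use the variable $z=(z^1,\dots,z^m)$, the feasible set $(K_1\times\dots\times K_m)\cap\{\|z\|\le2\}$, and the $2m$ objectives

$$\tfrac12\|z\|^2-\langle c_{j,\pm}(\theta),z^j\rangle .$$

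The same norm bounds hold. Projection onto a cone is positively homogeneous. Hence the efficient points are $(\omega_1z_1,\dots,\omega_mz_m)$, where $\omega$ is a probability vector and $z_j$ is efficient for program $j$.

To simulate a round of program $j$, take $\omega_j=1$ and pad $y$ with zeros. This preserves $\|y_t-x_t\|$ and gives the learner no extra information. The new loss is at most the old loss, and at least

$$\operatorname{dist}^2\big(y,\ [0,1]\cdot X_E^j(\theta)\big).\tag{2}$$

**A code.** Put $\delta=1/128$ and $N=N(d)=\lfloor\delta^2d/4\rfloor$. There are vectors $u_b\in\{\pm d^{-1/2}\}^d$, indexed by $b\in\{0,1\}^N$, with

$$|\langle u_b,u_{b'}\rangle|\le\delta\qquad(b\ne b').$$

Indeed, by Hoeffding's inequality, independent uniform vectors fail with probability less than $4^Ne^{-\delta^2d/2}\le1$. Write $C_i^0=\{u_b:b_i=0\}$ and $C_i^1=\{u_b:b_i=1\}$.

**Hiding a sign vector.** Let $k$ be odd, and let $\zeta$ be uniform on $\{\pm1\}^k$. Put $\rho_k=k/\mathbb E|\sum_i\zeta_i|$. The sum has second moment $k$ and fourth moment at most $3k^2$, so Hölder's inequality gives $\rho_k\le\sqrt{3k}$.

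For $\sigma\in\{\pm1\}^k$, the sign $s=\operatorname{sign}\langle\zeta,\sigma\rangle$ is uniform. By symmetry,

$$\mathbb E[\rho_k\zeta\mid s]=s\sigma.\tag{3}$$

We may therefore draw $s$ first and then draw $\zeta$ from its conditional law. The vector $\rho_k\zeta$ is an unbiased observation of $s\sigma$, yet its unconditional law does not depend on $\sigma$. For $k=1$ the observation is exact.

**Probes.** Let $z=(x,a,a')\in\mathbb R^{d+2}$ and $c_\pm=\pm(\theta,1,1)$. Suppose that $\theta^*\in\{\pm d^{-1/2}\}^d$, that $k$ divides $d$, and that $k^2\le d$. Put $\varepsilon^2=k/d$ and partition $[d]$ into blocks of size $k$.

A probe picks a uniform block $I$ and lets $K$ be its coordinate subspace. The efficient set is $\{s\theta_I:|s|\le1\}$. The decision maker uses a uniform $s=\pm1$. The observation is $y=\rho_k\zeta/\sqrt d$ on $I$, coupled to $s$ as in (3) with $\sigma=\sqrt d\,\theta_I^*$. Then $\|y\|^2\le3$, and the law of $(I,y)$ does not depend on $\theta^*$.

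Unbiasedness gives $\mathbb E\|y-s\theta_I^*\|^2=\mathbb E\|y\|^2-\varepsilon^2$. The loss of $\theta$ is at least $\|y\|^2-2|\langle y,\theta_I\rangle|$, and $\mathbb E\langle y,\theta_I\rangle^2\le3\varepsilon^4\|\theta\|^2$. Hence the expected regret of $\theta$ in a probe is at least

$$\varepsilon^2(1-4\|\theta\|).\tag{4}$$

**Tests.** Keep the same objectives. For a nonempty polytope $C$ in the unit ball, let $\Gamma$ be the cone generated by $C\times\{1\}$, and let $\Gamma^\circ$ be its polar. A test for $C$ uses $K=\Gamma^\circ\times\mathbb R$ and $y=(0,0,1)$.

Recall that $\Pi_{\Gamma^\circ}=\mathrm{id}-\Pi_\Gamma$. If $\theta^*\in C$, then $y$ is the exact decision for $s=1$. For any $\theta$, an efficient point has the form $(s\theta-\tau u,\ s-\tau,\ s)$ with $\tau\ge0$ and $u\in C$. We have

$$\|\theta-u\|\le\|s\theta-\tau u\|+|s-\tau|+2(1-s).$$

By Cauchy–Schwarz, the loss of $\theta$ in a test is at least

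$$\operatorname{dist}^2(\theta,C)/6.\tag{5}$$

The efficient sets of probes and tests are closed under multiplication by $[0,1]$. By (2), merging leaves their losses unchanged.

**Gates.** For a set $C$ of codewords, let $K_C$ be the cone generated by $\{(\pm u,1):u\in C\}$. For a codeword $u$, a sign $s$, and $\varepsilon>0$,

$$\Pi_{K_C}\big(\varepsilon(su,-\tfrac34)\big)=\begin{cases}\frac\varepsilon8(su,1),&u\in C,\\[2pt]0,&u\notin C.\end{cases}\tag{6}$$

In the first case, the residual $\frac{7\varepsilon}8(su,-1)$ lies in the polar cone and is orthogonal to the claimed projection. In the second case, the projected vector itself lies in the polar cone, because $\delta<3/4$.

### A.2 Omitted proofs

#### A.2.1 Proof of Theorem 3.1

Fix a round and a member $\vartheta$ of the pool. Put $r=\|y_t-z\|$.

The function $\sum_lw_l[f_{t,l}(y_t,\vartheta)-f_{t,l}(x,\vartheta)]$ is linear in $w$ and concave in $x$. By the minimax theorem it has a saddle point $(w,z)$. Thus $z=S_t(w,\vartheta)$ and $\mathcal L_t(\vartheta)\le r^2$. Since $y_t$ is feasible, strong convexity shows that the saddle value is at least $\lambda r^2/2$. Therefore

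$$f_{t,l}(y_t,\vartheta)-f_{t,l}(z,\vartheta)\ge\lambda r^2/2\qquad\text{for every }l.$$

Since $y_t$ is efficient for $\theta^*$, some $l$ has $f_{t,l}(y_t,\theta^*)\le f_{t,l}(z,\theta^*)$. For this $l$, the vector $u=\phi_{t,l}(y_t)-\phi_{t,l}(z)$ satisfies $\|u\|\le r$ and $\langle u,\vartheta-\theta^*\rangle\ge\lambda r^2/2$. The corresponding child $\vartheta'$ has

$$\|\vartheta'-\theta^*\|^2\le\|\vartheta-\theta^*\|^2-\lambda^2r^2/4 .$$

Start at $\theta^0$ and follow such a child at each split. The initial squared distance is at most $4$, so this line of descent splits at most $M$ times. It never dies out, and its mass is always at least $(2p)^{-M}$.

Let $q_t$ be the fraction of mass carried by the members removed in round $t$. In that round the total mass is multiplied by at most $1-q_t/2$. Hence $\sum_tq_t\le2M\ln(2p)$. The mass-weighted average loss in round $t$ is at most $\epsilon^2+4q_t$, so

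$$\mathbb ER_T\le\epsilon^2T+\frac{128\ln(2p)}{\lambda^2\epsilon^2}\le\frac{23}\lambda\sqrt{T\ln(2p)} .$$

Finally, the pool has at most $p^M$ members, and $M=\lambda^{-1}\sqrt{2T/\ln(2p)}$. ∎

#### A.2.2 Proof of Lemma 3.2

Write $F=\sum_lw_lf_l$. Gradients are taken in the decision variable.

(a) Optimality of $\hat x$ gives $\langle\nabla F(\hat x,\vartheta),x-\hat x\rangle\ge0$. Strong convexity and optimality of $x$ give $\langle\nabla F(\hat x,\theta^*),\hat x-x\rangle\ge\lambda\|x-\hat x\|^2$. Add the two inequalities and use

$$\nabla F(\hat x,\vartheta)-\nabla F(\hat x,\theta^*)=\sum_lw_lA_l(\hat x)^{\top}(\vartheta-\theta^*).$$

(b) Put $F'=\sum_lw'_lf_l$ and $x'=S(w',\vartheta)$. Strong convexity and the two optimality conditions give

$$\lambda\|\hat x-x'\|^2\le\langle\nabla F'(\hat x,\vartheta)-\nabla F(\hat x,\vartheta),\ \hat x-x'\rangle .$$

The vector $\nabla F'(\hat x,\vartheta)$ is an average of $m$ independent vectors of norm at most $1$, each with mean $\nabla F(\hat x,\vartheta)$. Its mean squared deviation is at most $1/m$. For the last assertion, take $m=4^i$. ∎

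#### A.2.3 Proof of Lemma 3.3

*Counting.* Consider scripts of total cost $m$. Their successive costs form a composition of $m$, which can be chosen in at most $2^m$ ways. An instruction of order $i$ and its round can be chosen in at most $Tp^{1+2\cdot4^i}\le(Tp^3)^{4^i}$ ways. Thus each level has at most $(2Tp^3)^m$ scripts of cost $m$. Summing over costs and levels gives

$$|H_j|\le4(2Tp^3)^{4^j}\le(4Tp^3)^{4^j}\qquad(j\ge1).$$

*Tracking.* The case $j=0$ is immediate, since squared distances are at most $4$. For $j\ge1$, we construct the script round by round. Put

$$\gamma=\frac{36(j+1)2^{-j}}\lambda,\qquad\Delta=\vartheta_t-\theta^*,\qquad Z_t=\sum_lw_{t,l}\langle v_l(w_t),\Delta\rangle .$$

If $Z_t\le\gamma$, give no instruction. Otherwise, choose $l$ with $\langle v_l(w_t),\Delta\rangle>\gamma$.

The map $x\mapsto A_{t,l}(x)(y_t-x)$ is $3$-Lipschitz on $X_t$. By Lemma 3.2(b), there are $w^{(i)}\in W_i$ with

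$$\|v_l(w^{(i)})-v_l(w_t)\|\le3\cdot2^{-i}/\lambda\qquad(0\le i\le j).$$

Let $u_0=v_l(w^{(0)})$, and let $u_i=v_l(w^{(i)})-v_l(w^{(i-1)})$ for $i\ge1$. Each $u_i$ is the direction of an instruction of order $i$, and $\|u_i\|\le9\cdot2^{-i}/\lambda$. Since $\|\Delta\|\le2$,

$$\sum_{i=0}^j\langle u_i,\Delta\rangle>\gamma-6\cdot2^{-j}/\lambda\ge\gamma/2 .$$

Some $i$ therefore has $\langle u_i,\Delta\rangle>18\cdot2^{-j}/\lambda$. For this $i$,

$$\langle u_i/\|u_i\|,\Delta\rangle>2^{i+1-j}.$$

Give that instruction. Update (1) lowers $\|\Delta\|^2$ by at least $4^{i+1-j}$, which is $4^{1-j}$ times the instruction's cost. Initially $\|\Delta\|^2\le4$, so the total cost is at most $4^j$. The script is thus of level $j$.

In particular, at most $4^j$ rounds have $Z_t>\gamma$. Since $Z_t\le4$ always, we get $\sum_tZ_t\le\gamma T+4^{j+1}$.

The state $\vartheta_t$ is $\mathcal G_t$-measurable, and $Z_t$ is affine in $y_t$. Lemma 3.2(a) gives

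$$\mathbb E[Z_t\mid\mathcal G_t]\ge\lambda\|S_t(w_t,\vartheta_t)-x_t\|^2 .$$

Take expectations, sum over $t$, and use $4^j\le2^{-j}T$, which holds for $j\le J$. ∎

#### A.2.4 Proof of Lemma 3.4

For $|u|\le1/32$, we have $e^{-u-2u^2}\le1-u-u^2$. This applies to $u=\eta_jz$, since $|z|\le4$ and $\eta_j\le1/128$.

Fix a node of depth $j<J$, and write $z_t(h)$ for its value of $z$ in round $t$. The sum of its unnormalized weights is multiplied in that round by at most

$$\exp\big(-\eta_j\mathbb E_\pi z_t-\eta_j^2\mathbb E_\pi z_t^2\big),$$

where $\pi$ is its current distribution. Comparing the final sum with the weight of any one child $h$ gives

$$\sum_t\big(\mathbb E_\pi z_t+\eta_j\mathbb E_\pi z_t^2\big)\le\sum_t\big(z_t(h)+2\eta_jz_t(h)^2\big)+\frac{\ln|H_{j+1}|}{\eta_j}.\tag{7}$$

Now fix a path from the root to a leaf. Suppressing $t$, let $a_j$ be the value of $a_t$ at its node of depth $j$. Let $b_j$ be the loss of that node's last expert. Then $\mathbb E_\pi z_t=a_j-b_j$ and $\mathbb E_\pi z_t^2\ge(a_j-b_j)^2$. We also have $\eta_{j+1}=3\eta_j$ and

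$$2(a_{j+1}-b_j)^2\le3(a_{j+1}-b_{j+1})^2+6(b_{j+1}-b_j)^2 .$$

Put $\Phi_j=\sum_t[a_j+\eta_j(a_j-b_j)^2]$. Inequality (7) yields

$$\Phi_j\le\Phi_{j+1}+6\eta_j\sum_t(b_{j+1}-b_j)^2+\frac{\ln|H_{j+1}|}{\eta_j}.\tag{8}$$

Moreover, $\Phi_0\ge\sum_ta_t(\mathrm{root})$ and $\Phi_J=\sum_tb_J$.

For the experts in the statement, put $e_{j,t}=\ell_t(h_j)-\beta_t$. Since the families are nested, $(h_0,\dots,h_k,h_k,\dots,h_k)$ is a path for every $k$. Along any of these paths, the squared increments in (8) contribute in round $t$ at most

$$\sum_{j<J}12\eta_j(e_{j,t}^2+e_{j+1,t}^2)\le\sum_j16\eta_je_{j,t}^2=\sum_j\frac{\alpha_j}8e_{j,t}^2 .$$

Sum (8) along each path. Then average over $k$ with the weights $\alpha_k$, which sum to $1$. We obtain

$$\sum_t\big(a_t(\mathrm{root})-\beta_t\big)\le\sum_j\alpha_j\sum_t\Big(e_{j,t}+\tfrac18e_{j,t}^2\Big)+\sum_{j<J}\frac{\ln|H_{j+1}|}{\eta_j}.$$

Finally, $e_{j,t}=U_{j,t}-G$ for some $G\in[0,4]$. Hence $e_{j,t}^2\le2U_{j,t}^2+8G$, and so $e_{j,t}+\frac18e_{j,t}^2\le U_{j,t}+\frac14U_{j,t}^2$. ∎

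#### A.2.5 Proof of Theorem 3.5

Take the experts $h_j$ of Lemma 3.3, with states $\vartheta_{j,t}$. By Lemma 3.2(b), there is a $\mathcal G_t$-measurable choice of $w'\in W_J$ such that $z_{j,t}=S_t(w',\vartheta_{j,t})$ is within $2^{-J}/\lambda$ of $S_t(w_t,\vartheta_{j,t})$. Thus

$$\mathbb E\sum_t\|z_{j,t}-x_t\|^2\le82(J+1)2^{-j}T/\lambda^2.\tag{9}$$

Put $\beta_t=\|y_t-x_t\|^2$ and $U_{j,t}=\|y_t-z_{j,t}\|^2-\beta_t$. These satisfy the hypothesis of Lemma 3.4. That lemma holds for every realization, so the experts may be random. Furthermore,

$$\mathbb E[U_{j,t}\mid\mathcal G_t]=\|z_{j,t}-x_t\|^2,\qquad|U_{j,t}|\le4\|z_{j,t}-x_t\| .$$

It follows that $\mathbb E[U_{j,t}+U_{j,t}^2/4]\le5\,\mathbb E\|z_{j,t}-x_t\|^2$.

The learner's expected loss is at most $\mathbb Ea_t(\mathrm{root})$, and $\frac23\,3^{j-J}\le\alpha_j\le3^{j-J}$. Therefore

$$\mathbb ER_T\le\frac{410(J+1)T}{\lambda^2}\sum_{j\le J}3^{j-J}2^{-j}+192\ln(4Tp^3)\sum_{j<J}3^{J-j}4^{j+1}.$$

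The first sum is at most $3\cdot2^{-J}\le6T^{-1/3}$. The second is at most $12\cdot4^J\le12T^{2/3}$. This proves the regret bound.

The sizes of $H_J$, $W_J$ and the tree are all $\exp(\mathcal O(4^J\ln(pT)))$, which gives the stated cost. ∎

#### A.2.6 Proof of Theorem 3.6

For $j\ge1$, let $\mathcal M_j$ consist of the empirical distributions of $2^j$ weight vectors, each an average of $2^j$ vertices of $\mathscr W$. Let $\mathcal M_0$ contain only the point mass at one vertex. These families are nested, and $|\mathcal M_j|\le p^{4^j}$.

Run Algorithm 2 on the families $H_j\times\mathcal M_j$. A pair with state $\vartheta$ and distribution $\mu'$ receives loss $\|y_t-m_t(\vartheta,\mu')\|^2$. Write $m_t^*=m_t(\theta^*,\mu)$.

For the analysis, draw $2^j$ weights from $\mu$, independently of the whole run. Replace each by the empirical distribution of $2^j$ draws from it. This defines $\mu^{(j)}\in\mathcal M_j$ for $j\ge1$. The variance bound for a sample mean and Lemma 3.2(b) give

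$$\mathbb E\|m_t(\vartheta_{j,t},\mu^{(j)})-m_t(\vartheta_{j,t},\mu)\|^2\le4\cdot2^{-j}/\lambda^2 .$$

Since $w_t$ is independent of $P_t$ and $\vartheta_{j,t}$, Jensen's inequality gives

$$\mathbb E\|m_t(\vartheta_{j,t},\mu)-m_t^*\|^2\le\mathbb E\|S_t(w_t,\vartheta_{j,t})-x_t\|^2 .$$

Hence $z_{j,t}=m_t(\vartheta_{j,t},\mu^{(j)})$ satisfies (9), with $m_t^*$ in place of $x_t$ and $88$ in place of $82$. For $j=0$, the only available pair satisfies this bound trivially.

Given the earlier rounds, $P_t$, the $\mu^{(j)}$ and the learner's draw, the observation $y_t$ has mean $m_t^*$. We can therefore repeat the calculation of A.2.5 with $\beta_t=\|y_t-m_t^*\|^2$. Its left side is now

$$\mathbb E\sum_t\big(a_t(\mathrm{root})-\beta_t\big)=\mathbb E\sum_t\|m_t(\theta_t,\mu_t)-m_t^*\|^2 .$$

The entropy bound at most doubles, so the claim follows. ∎

#### A.2.7 Proof of Theorem 4.1

For (a), take $k=1$. For (b), take $k$ odd and $d=k^2$. Put $\varepsilon^2=k/d$ and $q=192\varepsilon^2/\delta^2$. We will choose $d$ so that

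$$q\le\tfrac12,\qquad N\ge64qT.\tag{10}$$

Draw $b$ uniformly and let $\theta^*=u_b$. Each round is a probe with probability $1-q$. Otherwise, it is a test for $\operatorname{conv}C_i^{b_i}$, with $i$ uniform in $[N]$. Given $b$, the rounds are i.i.d.

Call an index *fresh* if it has not yet been tested. Probes reveal nothing about $b$, so each fresh bit is uniform given the learner's history.

Fix a hypothesis $\theta$ and an index $i$. Let $u$ and $u'$ be the nearest points to $\theta$ in $\operatorname{conv}C_i^0$ and $\operatorname{conv}C_i^1$, at distances $d_0$ and $d_1$. Since $\langle u,u'\rangle\le\delta$,

$$\|\theta\|^2=\langle\theta-u,\theta\rangle+\langle u,\theta-u'\rangle+\langle u,u'\rangle\le d_0+d_1+\delta .$$

If $\|\theta\|>1/8$, then $d_0+d_1>\delta$. By (5), a test of a fresh index then has expected loss at least $(d_0^2+d_1^2)/12\ge\delta^2/24$.

Tests are exact, so their regret is nonnegative. Suppose that at least half of the indices are fresh. Using (4), we bound the conditional expected regret of the round in two cases.

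- If $\|\theta_t\|\le1/8$, it is at least $(1-q)\varepsilon^2/2\ge\varepsilon^2/4$.
- If $\|\theta_t\|>1/8$, it is at least $q\delta^2/48-3\varepsilon^2=\varepsilon^2$.

If fewer than half of the indices are fresh, it is still at least $-3\varepsilon^2$. By Markov's inequality and (10), this happens with probability at most $2qT/N\le1/32$. Therefore

$$\mathbb ER_T\ge\Big(\frac{31}{128}-\frac3{32}\Big)\varepsilon^2T\ge\frac{\varepsilon^2T}8 .$$

In case (a), $\varepsilon^2=1/d$, and (10) holds for some $d=\mathcal O(\sqrt T)$. In case (b), $\varepsilon^2=1/k$, and (10) holds for some odd $k=\mathcal O(T^{1/3})$. This proves both bounds on average over $b$, and hence for some $b$.

Only $d/k+2N$ programs occur. Merging them gives the statement for one fixed program. ∎

#### A.2.8 Proof of Theorem 4.2

Choose an odd $k=\mathcal O(T^{1/3})$ with $k^2N(k)\ge T$, and put $\varepsilon=k^{-1/2}$. Use the code in dimension $k$. Let

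$$\theta^*=\varepsilon(u_{b^1},\dots,u_{b^k})\in\mathbb R^{k^2},$$

where all bits are independent and uniform. This is a unit vector.

For $j\in[k]$ and $i\in[N(k)]$, consider the program with cone $K_{C_i^1}$ and $c_\pm=(\pm\theta^j,-3\varepsilon/4)$. Here $\theta^j$ is the $j$th block of $\theta$. Present each such program for $k$ consecutive rounds, and stop after round $T$.

Put $\chi=b_i^j$. By (6), the decision is $\chi\frac\varepsilon8(su_{b^j},1)$ with $s$ a uniform sign. Its mean is $(0,\chi\varepsilon/8)$.

Let the first $k$ coordinates of the observation be $\rho_k\zeta/(8k)$. If $\chi=1$, couple $\zeta$ to $s$ as in (3), with $\sigma=\sqrt k\,u_{b^j}$. If $\chi=0$, draw $\zeta$ independently of $s$. Let the last coordinate be an independent sign with mean $\chi\varepsilon/8$. This observation has norm at most $2$ and is unbiased given $s$.

In both cases $\zeta$ is uniform. Thus the only information about $\chi$ consists of at most $k$ biased signs. Each has Kullback–Leibler divergence at most $(\varepsilon/8)^2$ from a fair sign. By Pinsker's inequality, the laws of the history under $\chi=0$ and $\chi=1$ have total variation distance at most $\sqrt{1/128}<1/2$.

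The two possible means are $\varepsilon/8$ apart, so any vector has average squared distance at least $(\varepsilon/16)^2$ from them. Integrating over the common part of the two laws gives expected error at least $\varepsilon^2/512$ in every round. The total is at least $T/(512k)\ge cT^{2/3}$. ∎

#### A.2.9 Proof of Proposition 4.3

Take $d=\mathcal O(T)$ with $N\ge4T$. Let $\theta^*=u_b$ with $b$ uniform, and let $c_\pm=(\pm\theta,-3/4)$. In each round, choose $i$ uniformly and use the cone $K_C$ with $C=C_i^{b_i}$. The decision maker takes $s=0$, so the true decision is $0$. The observation is $(0,\pm1)$ with a fair sign.

Suppose first that $y=(0,-1)$. Every point of $K_C$ has a nonnegative last coordinate, and $0$ is efficient for every $\theta$. So every parameter has loss $1$.

Now suppose that $y=(0,1)$. By (6), the loss of $\theta^*$ is at most $1-7/32$.

For any $\theta$, a nonzero efficient point is $z=\tau(v,1)$ with $\tau>0$ and $v\in\operatorname{conv}(C\cup-C)$. As a projection onto a cone, it satisfies $\|z\|^2=\langle z,c_s\rangle$. Thus

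$$\tau=\frac{s\langle v,\theta\rangle-3/4}{1+\|v\|^2}\le\frac{\|v\|-3/4}{1+\|v\|^2}\le\frac18 .$$

The loss is therefore at least $3/4$. It equals $1$ unless some $u\in C$ has $|\langle u,\theta\rangle|>3/4$. Both statements also hold for the quantity (2).

At most one codeword has $|\langle u,\theta\rangle|>3/4$, because $\|u\pm u'\|\le\sqrt{2+2\delta}<3/2$ for distinct codewords. If $i$ has not appeared before, that codeword lies in $C$ with probability $1/2$. The index has appeared before with probability at most $1/4$. Hence the learner's expected loss is at least $1-\frac58\cdot\frac14=1-\frac5{32}$.

Averaging over the two signs gives $\mathbb ER_T^{\rm hind}\ge T/32$. Merge the $2N$ programs and fix a suitable $b$. ∎

#### A.2.10 Proof of Theorem 4.4

Given a formula, add unused variables so that $d$ is a square. This changes $\gamma$ by at most a constant factor and makes all data rational. Repeat literals if necessary so that each clause has three. Identify assignments with the points of $\{\pm d^{-1/2}\}^d$.

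Let $C$ consist of the points of $[-d^{-1/2},d^{-1/2}]^d$ at which the three signed coordinates of every clause sum to at least $-d^{-1/2}$. This polytope contains $0$ and every satisfying assignment. Its inequalities give an explicit polynomial-size list of generators for $\Gamma^\circ$.

In each round, give the learner a probe with $k=1$ or a test for $C$, with equal probabilities. These data can be generated without knowing an assignment. If the formula is satisfiable, they are exact decisions for any satisfying $\theta^*$.

By (5) and the description of the probe's efficient set, the expected loss of $\theta$ satisfies

$$\bar{\mathcal L}(\theta)\ge\frac Q{2d}+\frac{\operatorname{dist}^2(\theta,C)}{12},\qquad Q=\sum_i\big(d^{-1/2}-|\theta_i|\big)_+^2 .$$

Let $v$ be the assignment given by the signs of $\theta$. Since $\|\theta\|\le1$,

$$\|\theta-v\|^2\le2-2\langle\theta,v\rangle=\frac2{\sqrt d}\sum_i\big(d^{-1/2}-|\theta_i|\big)\le2\sqrt Q .$$

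Consequently, $\bar{\mathcal L}(\theta)\le c_0/d$ implies

$$\operatorname{dist}(v,C)\le(8c_0)^{1/4}+\sqrt{12c_0}.$$

Suppose that $v$ violates at least $\gamma d$ clauses. To reach $C$, some coordinate of each violated clause must move by at least $2/(3\sqrt d)$. Each variable occurs in at most $D$ clauses, so $\operatorname{dist}^2(v,C)\ge4\gamma/(9D)$. Thus, for a small constant $c_0=c_0(\gamma,D)$, every $\theta$ with $\bar{\mathcal L}(\theta)\le c_0/d$ rounds to an assignment violating fewer than $\gamma d$ clauses.

Take $T=\lceil(C_0d)^{1/\kappa}\rceil$ with $C_0$ a sufficiently large constant. For a satisfiable formula, the assumed regret bound gives

$$\frac1T\sum_t\mathbb E\bar{\mathcal L}(\theta_t)\le\frac{c_0}{3d}.$$

By Markov's inequality, with probability at least $2/3$ some $\theta_t$ rounds to such an assignment.

Run the learner up to its time limit, and accept exactly when this happens. A formula in which every assignment violates at least $\gamma d$ clauses is never accepted. The total time is $2^{o(d)}$, contradicting Gap-ETH. ∎

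### A.3 Omitted example: unknown constraints

Take $d=\mathcal O(T)$ with $N\ge T$, and let $\theta^*=u_b$ with $b$ uniform. In round $t$, let both objectives be $x^2$, on the feasible set

$$X_t(\theta)=\{x\in[0,1]:\ x\ge\langle u,\theta\rangle-\tfrac34\ \text{ for all }u\in C_t^1\}.$$

The efficient set is a single point for every $\theta$. The exact decision is $b_t/4$, and $b_t$ is independent of the earlier rounds. Every learner therefore has expected loss at least $1/64$ per round. So no sublinear dimension-free bound is possible when the parameter enters the right-hand side of changing linear constraints.
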